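\documentclass[11pt]{amsart}

\usepackage[margin=2.8cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem}
\usepackage[colorlinks=true]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\diff}{\,\mathrm d}
\newcommand{\eps}{\varepsilon}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\step}[1]{\medskip\noindent\emph{\textbullet{} #1}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\spt}{spt}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\Opt}{Opt}
\DeclarePairedDelimiter\abs{\lvert}{\rvert}
\DeclarePairedDelimiter\norm{\lVert}{\rVert}
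\setlist[enumerate,1]{label={\textnormal{(\alph*)}}}

\begin{document}

\title[Sharp summability in optimal-exit MFGs]{Sharp summability of the density in optimal-exit mean field games with general exit costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider a first-order mean field game in which agents head for the boundary of a $C^{1,1}$ domain of $\R^d$, $d\ge2$, and pay their travel time plus an exit cost $g$. Their maximal speed is a non-increasing function of a regular average of the crowd. Dweik and Mazanti showed that $L^p$ bounds on the density propagate when $g$ is semi-concave and its slope is less than the inverse of the maximal speed. We determine how much summability is left without these two assumptions. For steep costs, agents may cross the boundary and choose at which visit they stop.

At every equilibrium, an initial density in $L^p$, $p>1$, stays bounded in weak $L^q$, where the conjugate exponents satisfy $q'=Np'$. Here $N=3$ if $g$ is only semi-concave, $N=d$ if $g$ only satisfies the bound on the slope, and $N=2d-1$ if $g$ is merely continuous.

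For each of these three values we construct a game, with a smooth convex domain and a suitably chosen smooth kernel, whose unique equilibrium shows that $q$ cannot be increased. In particular, a density can leave $L^{3/2}$ in finite time although all the data are $C^\infty$ and the bound on the slope fails by an arbitrarily small amount.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

The theory of mean field games (MFGs), founded by Lasry and Lions \cite{LL} and by Huang, Malham\'e, and Caines \cite{HMC}, describes equilibria among a continuum of agents, each of whom reacts to the distribution of the others. Mazanti and Santambrogio \cite{MS} proposed such a game for the evacuation of a compact domain $\Omega\subset\R^d$. Agents want to reach $\partial\Omega$, and congestion limits their speed at time $t$ and position $x$ to
\begin{equation}\label{IntroK}
k(t,x)=V\Bigl(\int\chi(x-y)\psi(y)\diff\rho_t(y)\Bigr),
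\end{equation}
where $\rho_t$ is the distribution of the crowd, $\chi$ is a kernel, $\psi$ is a weight, and $V$ is non-increasing. Versions with several populations or with state constraints are studied in \cite{SM1,SM2}.

Dweik and Mazanti \cite{DM} added to the travel time a cost $g(z)$ depending on the exit point $z$. They proved that the value function is semi-concave in space as soon as $\partial_tk$ is bounded from below, and deduced the estimate $\norm{\rho_t}_{L^p}\le C\norm{\rho_0}_{L^p}$ inside $\Omega$ \cite[Theorems 3.22 and 4.14]{DM}. Both results rest on two assumptions on the exit cost:
\begin{align}
&g\text{ is $\lambda$-Lipschitz, with }\lambda k_{\max}<1,\tag{L}\label{L}\\
&g\text{ is semi-concave.}\tag{S}\label{S}
\end{align}
Here $k_{\max}$ is the upper bound on the speed. Condition \eqref{L} is the usual compatibility condition of exit-time problems \cite[Chapter 8]{CS}, and it is also assumed in the general existence theory of \cite{Maz}. It is observed in \cite[Section 3.1]{DM} that, without it, an agent should be allowed to choose at which visit to $\partial\Omega$ to stop. We use that formulation, with no state constraint. Under \eqref{L} it has the same solutions as the problem in which agents stop at their first visit.

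The purpose of this paper is to find out what becomes of the $L^p$ estimate when \eqref{L}, \eqref{S}, or both are dropped. We show that, at every equilibrium, $\rho_0\in L^p$ with $p>1$ implies a bound on $\rho_t$ in weak $L^q$, uniform in time, where
\begin{equation}\label{DefQ}
q'=Np',\qquad\text{that is,}\qquad q=q_N(p):=\frac{Np}{(N-1)p+1},
\end{equation}
and $N$ is given by the following table (Theorem \ref{ThmMFG}).
\begin{equation}\label{Table}
\begin{array}{l|c|c}
\text{assumptions on the continuous function }g&N&q_N(\infty)\\ \hline
\eqref{L}\text{ and }\eqref{S}&1&\infty\\
\eqref{S}&3&3/2\\
\eqref{L}&d&d/(d-1)\\
\text{none}&2d-1&(2d-1)/(2d-2)
\end{array}
\end{equation}
The first line corresponds to the estimate of \cite{DM}. Our main result, Theorem \ref{ThmSharp}, is that none of the other three lines can be improved in the class of games \eqref{IntroK}. The example for $N=3$ and $p=\infty$ has $C^\infty$ data and $\lambda k_{\max}$ as close to $1$ as we wish. In the other two examples, $\nabla g$ may have any prescribed modulus of continuity $\omega$ with $\omega(s)/s\to\infty$ as $s\to0$. A slight weakening of either assumption therefore costs as much summability as its removal. The kernel in these examples is designed for the purpose, and we do not claim that the exponents are optimal for each fixed kernel.

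Apart from \cite{DM}, the closest results we know of concern the static case. When $k\equiv1$, the measure $\int\rho_t\diff t$ is a transport density. Its $L^p$ summability is studied in \cite{DS} for $g=0$, and in \cite{Dw1,Dw2} with boundary costs. The number $d/(d-1)$ is familiar in that theory as a summability threshold for transport to an arbitrary measure \cite{San}. In our examples with $N=3$ and $N=2d-1$, the dependence of $k$ on time is essential. Along a wall on which $g$ has slope $\lambda$, nobody stops while $k>1/\lambda$. When congestion brings $k$ below this value, a layer of agents of initial thickness $\sqrt r$ leaves within a time $r$. Just before leaving, it has thickness $r^{3/2}$. This is the cubic profile known from the formation of shocks in Burgers' equation.

The upper bounds combine two estimates. A time $r$ before the exit, volumes have been compressed by a factor at most $Cr^{-m}$, where $m=1$ under \eqref{S} and $m=d-1$ in general (Proposition \ref{PropCompression}). The agents who exit during a time interval of length $r$ initially fill a volume at most $Cr^\alpha$, where $\alpha=1$ under \eqref{L} and $\alpha=1/2$ in general (Proposition \ref{PropExit}). The last three lines of \eqref{Table} read $N=1+m/\alpha$. For the first estimate we enclose level sets of the value function between two barriers, an idea used for transport rays in \cite{CFM}; one barrier is the interior sphere property of attainable sets \cite{CF}. For the second we use Minty's parametrization of monotone sets \cite{Minty} and a contact set argument of Alexandrov--Bakelman--Pucci type. The observation that a one-sided bound on $\partial_tk$ is the appropriate hypothesis comes from \cite{DM}.

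Section \ref{SecNotation} fixes the notation. Section \ref{SecControl} treats the control problem with a given speed $k$. The game is introduced in Section \ref{SecEquilibria}, where the upper bounds are deduced, and the examples are constructed in Section \ref{SecSharp}.

\section{Notations and definitions}\label{SecNotation}

Throughout the paper $d\ge2$, $\R^+=[0,+\infty)$, $\Omega\subset\R^d$ is a compact domain, and $\Sigma=\partial\Omega$. We write $\mathbf n$ for the outer unit normal to $\Sigma$ and $\nabla_\Sigma$ for the tangential gradient. The symbol $\nabla$ always refers to the space variable. Points of $\R^d$ are sometimes written $z=(z',z_d)$ with $z'\in\R^{d-1}$. The outer Lebesgue measure of a set $E$ is $\abs E$, and an absolutely continuous measure is identified with its density.

The conjugate exponent of $p$ is $p'$. For $1<q<\infty$, a nonnegative measure $\rho$ belongs to weak $L^q$ if and only if $\rho(E)\le C\abs E^{1/q'}$ for all Borel sets $E$. If $\rho$ also has bounded support, it then belongs to $L^{\bar q}$ for $1\le\bar q<q$.

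A function $g:\R^d\to\R$ is \emph{semi-concave}, with constant $M$, if $g(x)-M\abs x^2/2$ is concave. A \emph{modulus} is a continuous non-decreasing function $\omega:\R^+\to\R^+$ with $\omega(0)=0$, and $g\in C^{1,\omega}$ means that $\abs{\nabla g(x)-\nabla g(y)}\le C\omega(\abs{x-y})$ for some $C$. Exit costs are defined on all of $\R^d$, although only their values on $\Sigma$ affect the agents.

\section{The control problem with a general exit cost}\label{SecControl}

In this section the speed is given, and we estimate the measure of the set of initial points which are sent into a given set at time $t$.

\subsection{Setting and first properties}

Let $k:\R^+\times\R^d\to\R$ and $g:\R^d\to\R$. We assume that
\begin{gather}
0<k_{\min}\le k\le k_{\max}<+\infty,\tag{A1}\label{A1}\\
\abs{\nabla k}\le L_1,\text{ and $\nabla k(t,\cdot)$ is $L_2$-Lipschitz for every }t,\tag{A2}\label{A2}\\
t\mapsto k(t,x)+\ell t\text{ is non-decreasing for every }x,\tag{A3}\label{A3}\\
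\Sigma\text{ is of class $C^{1,1}$ and $g$ is continuous,}\tag{A4}\label{A4}
\end{gather}
where $\ell\ge0$. Note that $k$ may have upward jumps in time.

A Lipschitz curve $\gamma$ in $\R^d$ is \emph{admissible} if $\gamma'(t)=k(t,\gamma(t))u(t)$ a.e.\ for a measurable control $u$ with $\abs u\le1$. A \emph{strategy} from $y$ at time $s$ is a pair $(\gamma,T)$, where $\gamma$ is admissible on $[s,T]$, $\gamma(s)=y$, and $\gamma(T)\in\Sigma$. Its cost is $T+g(\gamma(T))$, and $\Phi(s,y)$ denotes the infimum of these costs. Strategies start at time $0$ unless stated otherwise. If $y$ can be reached at time $t$ from $x$ at time $0$, then
\begin{equation}\label{DPP}
\Phi(0,x)\le\Phi(t,y),
\end{equation}
with equality when $y=\gamma(t)$ for an optimal strategy $(\gamma,T)$ from $x$ with $T\ge t$.

If $g$ is $\lambda$-Lipschitz and $\lambda k_{\max}\le1$, then $t+g(\gamma(t))$ is non-decreasing along admissible curves. In that case, optimal trajectories of the problem in \cite{DM}, which stop at their first visit to $\Sigma$, are optimal strategies. Under \eqref{L} the converse also holds.

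Fix a closed ball $B$ containing $\Omega$ in its interior. For $t\ge0$ and $E\subset\R^d$, set
\[
A_t(E)=\{x\in B:\text{ some optimal strategy $(\gamma,T)$ from $x$ has $T>t$ and }\gamma(t)\in E\}.
\]

\begin{theorem}\label{ThmControl}
Assume \eqref{A1}--\eqref{A4} and let $N$ be given by \eqref{Table}. There is $C>0$ such that, for every $t\ge0$ and every Borel set $E\subset\R^d$,
\begin{equation}\label{MainEstimate}
\abs{A_t(E)}\le C\abs E^{1/N}.
\end{equation}
The constant depends only on $\Omega$, $B$, the constants in \eqref{A1}--\eqref{A3}, and a bound on $\osc_\Sigma g$; also on $1-\lambda k_{\max}$ when \eqref{L} is used; and also on $M$ and the Lipschitz constant of $g$ on $B$ when \eqref{S} is used.
\end{theorem}

In the rest of this section, $c$, $C$, and the constants in $O(\cdot)$ have these dependences. Comparison with a segment shows that optimal strategies from $B$ satisfy $T\le T_{\max}:=\diam(B)/k_{\min}+\osc_\Sigma g$.

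\begin{lemma}\label{LemStability}
Optimal strategies exist, and $\Phi(0,\cdot)$ is locally Lipschitz. Moreover, let $k_n$ satisfy \eqref{A1}--\eqref{A3} with fixed constants, and suppose that $k_n(t,\cdot)\to k(t,\cdot)$ pointwise for a.e.\ $t$, that $g_n\to g$ locally uniformly, that $\Sigma_n\to\Sigma$ in the Hausdorff distance, and that $x_n\to x$. Then any sequence of optimal strategies from $x_n$ for the data $(k_n,g_n,\Sigma_n)$ has a subsequence converging to an optimal strategy from $x$ for $(k,g,\Sigma)$.
\end{lemma}

\begin{proof}
Extend curves by constants after their final time. By the Arzel\`a--Ascoli theorem, strategies with bounded initial points and final times have convergent subsequences. The admissibility condition $\abs{\gamma_n(t_2)-\gamma_n(t_1)}\le\int_{t_1}^{t_2}k_n(s,\gamma_n(s))\diff s$ and the cost pass to the limit. This gives existence, and shows that the limit in the last statement is a strategy.

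Now let $(\gamma,T)$ be any strategy from $x$, and use its control from $x_n$ with the speed $k_n$. By Gronwall's inequality, the distance from $\gamma(T)$ to the point reached at time $T$ is at most
\[
e^{L_1T}\Bigl(\abs{x_n-x}+\int_0^T\abs{k_n-k}(s,\gamma(s))\diff s\Bigr).
\]
Complete this curve by a segment to a point of $\Sigma_n$ nearest to $\gamma(T)$, traveled at speed $k_{\min}$. The cost of the resulting strategy tends to that of $(\gamma,T)$, so the limit above is optimal. With fixed data, the same construction gives the Lipschitz bound.
\end{proof}

An \emph{extremal} is a solution $(\gamma,u)$, with $\abs u=1$, of
\begin{equation}\label{Extremal}
\gamma'=k(t,\gamma)u,\qquad u'=-\nabla k(t,\gamma)+(u\cdot\nabla k(t,\gamma))u.
\end{equation}
The right-hand side is bounded and Lipschitz in $(\gamma,u)$, so an extremal is determined by its value at one time. For two extremals and $T_1,T_2\le T_{\max}$, Gronwall's inequality followed by an integration of the first equation gives
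\begin{equation}\label{Backward}
\abs{\gamma_1(0)-\gamma_2(0)}\le C\bigl(\abs{T_1-T_2}+\abs{\gamma_1(T_1)-\gamma_2(T_2)}+T_1\abs{u_1(T_1)-u_2(T_2)}\bigr).
\end{equation}

The following fact is known when $k$ is continuous \cite{MS,DM}.

\begin{lemma}\label{LemExtremal}
An optimal strategy $(\gamma,T)$ with $T>0$ coincides on $[0,T]$ with an extremal.
\end{lemma}

\begin{proof}
The curve reaches $\gamma(T)$ in minimal time. Hence, for $0<s<T$, the point $\gamma(s)$ is on the boundary of the set attainable at time $s$. Indeed, one could otherwise be strictly further along the same path at time $s$. Following that path at full speed, one would stay strictly ahead, because $k$ is Lipschitz in $x$, and would reach $\gamma(T)$ before time $T$.

We apply the maximum principle for trajectories ending on the boundary of the attainable set, which allows measurable dependence on time \cite[Section 5.1]{Clarke}. It gives a nonvanishing arc $\xi$ on $[0,s]$ with $\xi'=-(u\cdot\xi)\nabla k$ and $u=-\xi/\abs\xi$ a.e. These relations imply \eqref{Extremal}.
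\end{proof}

Given such a strategy from a point of $B$, we continue $(\gamma,u)$ as an extremal up to time $2T_{\max}$ and write
\[
z=\gamma(T),\qquad\kappa=k(T,z),\qquad\theta=\abs{u(T)\cdot\mathbf n(z)}.
\]
Its \emph{dual arc} is $\xi(t)=-\kappa^{-1}\exp\bigl(\int_t^Tu\cdot\nabla k\bigr)u(t)$. It satisfies
\begin{equation}\label{Dual}
\xi=-\abs\xi u,\qquad\xi'=\abs\xi\nabla k(t,\gamma),\qquad\kappa\xi(T)=-u(T),\qquad c\le\abs\xi\le C.
\end{equation}

\subsection{Perturbation of optimal strategies}

We fix an optimal strategy as above. All the competitors that we need come from the next lemma.

\begin{lemma}\label{LemFixed}
There is $C_1$ with the following property. Let $0\le s_0<s_1\le2T_{\max}$ and $a,b\in\R^d$. If
\[
\xi(s_1)\cdot b-\xi(s_0)\cdot a\ge C_1\Bigl(\abs a^2+\abs b^2+\frac{\abs{b-a}^2}{s_1-s_0}\Bigr),
\]
then $\gamma(s_1)+b$ can be reached at time $s_1$ from $\gamma(s_0)+a$ at time $s_0$.
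\end{lemma}

\begin{proof}
Let $\tau=s_1-s_0$ and $\nu=\abs a+\abs b+\abs{b-a}/\tau$. Let $h_0$ be the affine function on $[s_0,s_1]$ with endpoint values $a$ and $b$. Then $\abs{(\xi\cdot h_0)'}\le C\nu$. Let $\phi$ be the scalar function, vanishing at both endpoints, for which $\xi\cdot h_0+\phi$ is affine. It satisfies $\abs\phi+\abs{\phi'}\le C\nu$. Thus $h=h_0+\phi\,\xi/\abs\xi^2$ has endpoint values $a$ and $b$, satisfies $\abs h+\abs{h'}\le C\nu$, and, by \eqref{Dual},
\[
\abs\xi\,(\nabla k\cdot h-u\cdot h')=(\xi\cdot h)'=\frac{\xi(s_1)\cdot b-\xi(s_0)\cdot a}\tau.
\]
Here and below, $k$ and $\nabla k$ are evaluated along $\gamma$. We have
\[
k(s,\gamma+h)\ge k+\nabla k\cdot h-\frac{L_2}2\abs h^2,\qquad\abs{ku+h'}\le k+u\cdot h'+\frac{\abs{h'}^2}{2k}.
\]
Hence $\gamma+h$ is admissible as soon as $\xi(s_1)\cdot b-\xi(s_0)\cdot a\ge C\tau\nu^2$. This follows from the assumption if $C_1$ is large.
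\end{proof}

In order to vary the final time, we define
\[
I(\sigma)=\frac1\kappa\int_T^{T+\sigma}k(s,z)\diff s,\qquad\abs\sigma\le T/2.
\]
This function is increasing and bi-Lipschitz. By \eqref{A3} and \eqref{Extremal}, for both signs of $\sigma$,
\begin{equation}\label{PropI}
\sigma\le I(\sigma)+C\sigma^2,\qquad\gamma(T+\sigma)=z+\kappa I(\sigma)u(T)+O(\sigma^2).
\end{equation}

\begin{lemma}\label{LemFree}
Let $b^\perp$ denote the component of a vector $b$ orthogonal to $u(T)$.
\begin{enumerate}
\item\label{FreeA} Let $0\le s<T$ and $r=T-s$. If $a$ and $b$ are small enough, depending on $r$, then from $\gamma(s)+a$ at time $s$ one can reach $z+b$ no later than
\[
T+\xi(s)\cdot a-\xi(T)\cdot b+C\Bigl(\abs a^2+\abs b^2+\frac{\abs{(b-a)^\perp}^2}r\Bigr).
\]
\item\label{FreeB} If $z+b\in\Sigma$, then $g(z+b)\ge g(z)+\xi(T)\cdot b-C\abs b^2/T$.
\item\label{FreeC} If $z+b\in\Sigma$ and $\sigma=g(z)-g(z+b)$ satisfies $\abs\sigma<T/2$, then
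\[
I(\sigma)+\xi(T)\cdot b\le C(\abs b^2+\sigma^2)/T.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\abs\sigma\le r/2$ and $\tilde b=z+b-\gamma(T+\sigma)$. By \eqref{Dual} and \eqref{PropI},
\[
\tilde b=b-\kappa I(\sigma)u(T)+O(\sigma^2),\qquad\xi(T+\sigma)\cdot\tilde b=\xi(T)\cdot b+I(\sigma)+O(\abs b^2+\sigma^2).
\]
We apply Lemma \ref{LemFixed} on $[s,T+\sigma]$ and use $\sigma^4/r\le C\sigma^2$. It follows that $z+b$ can be reached at time $T+\sigma$ from $\gamma(s)+a$ whenever
\begin{equation}\label{Criterion}
I(\sigma)+\xi(T)\cdot b-\xi(s)\cdot a\ge C_2\Bigl(\abs a^2+\abs b^2+\sigma^2+\frac{\abs{b-a-\kappa I(\sigma)u(T)}^2}r\Bigr).
\end{equation}

For \ref{FreeA}, let $R=\abs a^2+\abs b^2+\abs{(b-a)^\perp}^2/r$ and define $\sigma$ by $I(\sigma)=\xi(s)\cdot a-\xi(T)\cdot b+C_3R$. For small $a$ and $b$, we have $C_3R\le r(\abs a+\abs b)$ and $\abs\sigma\le C(\abs a+\abs b)\le r/2$. Since $\xi(s)=\xi(T)+O(r)$,
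\[
b-a-\kappa I(\sigma)u(T)=(b-a)^\perp+O\bigl(r(\abs a+\abs b)\bigr).
\]
The right-hand side of \eqref{Criterion} is therefore at most $CR$, with $C$ independent of $C_3$. Thus \eqref{Criterion} holds for $C_3$ large, and we conclude by \eqref{PropI}.

For \ref{FreeB} and \ref{FreeC}, take $s=0$ and $a=0$. The right-hand side of \eqref{Criterion} is then at most $C(\abs b^2+\sigma^2)/T$. If $\abs b\le cT$, define $\sigma$ by $I(\sigma)=-\xi(T)\cdot b+C_3\abs b^2/T$. Choosing first $C_3$ large and then $c$ small, we get $\abs\sigma\le C\abs b\le T/2$ and \eqref{Criterion}. Optimality gives $g(z)\le\sigma+g(z+b)$, and \ref{FreeB} follows from \eqref{PropI}. If $\abs b>cT$, then \ref{FreeB} follows from $g(z)\le\abs b/k_{\min}+g(z+b)$. In \ref{FreeC}, optimality forbids reaching $z+b$ before time $T+\sigma$. Hence \eqref{Criterion} fails at every $\sigma'\in(-T/2,\sigma)$, and we let $\sigma'\to\sigma$.
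\end{proof}

\begin{corollary}\label{CorUnique}
For a.e.\ $x$, all optimal strategies from $x$ follow the same extremal, possibly with different final times. If two optimal strategies $(\gamma_i,T_i)$ satisfy $\gamma_1(t)=\gamma_2(t)$ for some $0<t<\min\{T_1,T_2\}$, then $\gamma_1(0)=\gamma_2(0)$.
\end{corollary}

\begin{proof}
Let $x\notin\Sigma$ be a point of differentiability of $\Phi(0,\cdot)$, and enlarge $B$ if necessary to contain it. Lemma \ref{LemFree}\ref{FreeA} with $s=0$ and $b=0$ gives
\begin{equation}\label{Gradient}
\nabla\Phi(0,x)=\xi(0),
\end{equation}
which determines $u(0)$. For the second statement, \eqref{DPP} shows that following $\gamma_1$ up to time $t$ and $\gamma_2$ afterwards is optimal. This curve is an extremal sharing an arc with each of the two given extremals, so all three coincide.
\end{proof}

\subsection{Reduction to regular data}

\begin{definition}
The data $(k,g,\Sigma)$ are \emph{regular} if they are of class $C^\infty$ and there is an open set $\mathcal G\subset\R^d\setminus\Sigma$ of full measure such that, for $x\in\mathcal G$, the optimal strategy is unique, $\theta>0$, and $(T,z,u(T))$ is a smooth function of $x$.
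\end{definition}

We shall perturb the cost to $g_\eps=(1+\eps)g$. Let $0\le\eps<\eps'$, and let $T$ and $T'$ be final times of optimal strategies from the same point for $g_\eps$ and $g_{\eps'}$. Dividing the costs by $1+\eps$ and $1+\eps'$ and adding the two optimality inequalities, we find
\begin{equation}\label{Monotone}
T\le T'.
\end{equation}

\begin{lemma}\label{LemGeneric}
If $(k,g,\Sigma)$ are of class $C^\infty$, then $(k,g_\eps,\Sigma)$ are regular for a.e.\ $\eps>0$.
\end{lemma}

\begin{proof}
The set of pairs $(x,\eps)$ with several optimal final times is Borel, by Lemma \ref{LemStability}. By \eqref{Monotone}, its section at each $x$ is countable. Fubini's theorem and Corollary \ref{CorUnique} show that, for a.e.\ $\eps$, the optimal strategy is unique for a.e.\ $x$. By Sard's theorem, for a.e.\ $\eps$ the number $(1+\eps)^{-2}$ is also a regular value of $k^2\abs{\nabla_\Sigma g}^2$ on $(0,\infty)\times\Sigma$.

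Fix $\eps$ with both properties. Then
\[
\mathcal M=\bigl\{(T,z,\mu)\in(0,\infty)\times\Sigma\times\R:\ k(T,z)^2\bigl(\abs{\nabla_\Sigma g_\eps(z)}^2+\mu^2\bigr)=1\bigr\}
\]
is a smooth manifold of dimension $d$, in which $\{\mu=0\}$ is a hypersurface, possibly empty. Let $X(T,z,\mu)$ be the initial point of the extremal with $\gamma(T)=z$ and $u(T)=-k(T,z)(\nabla_\Sigma g_\eps(z)+\mu\mathbf n(z))$. By Lemma \ref{LemFree}\ref{FreeB}, the tangential part of $\xi(T)$ equals $\nabla_\Sigma g_\eps(z)$ for an optimal strategy. Thus every optimal strategy from $x\notin\Sigma$ corresponds to a point of $X^{-1}(x)$.

Almost every $x$ has a unique optimal strategy, is a regular value of $X$, and lies outside $\Sigma\cup X(\{\mu=0\})$. By Lemma \ref{LemStability}, the optimal strategies from points near such an $x$ correspond to nearby points of $\mathcal M$. They are therefore given by a local inverse of $X$.
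\end{proof}

\begin{lemma}\label{LemReduction}
It suffices to prove \eqref{MainEstimate} for regular data, with a constant that depends on $\Sigma$ only through the number and the $C^2$ bounds of graphs covering it.
\end{lemma}

\begin{proof}
Let $k_n$ and $g_n$ be mollifications of $k$ and $g$, forward in time for $k$. Let $\Sigma_n$ be the zero set of a mollification of the signed distance to $\Sigma$. These data converge as in Lemma \ref{LemStability}. Mollification preserves \eqref{A1}--\eqref{A3}, \eqref{L}, and \eqref{S}, and $\Sigma_n$ is covered by a bounded number of graphs with bounded $C^2$ norms. By Lemma \ref{LemGeneric}, there are $\eps_j\downarrow0$ such that all the data $(k_n,(1+\eps_j)g_n,\Sigma_n)$ are regular. Let $A_t^{j,n}(E)$ be the corresponding sets.

By outer regularity, we may assume that $E$ is open. Let $x\in A_t(E)$ be a point as in the first statement of Corollary \ref{CorUnique}, and let $(\gamma,T)$ be optimal from $x$, with $T>t$ and $\gamma(t)\in E$. By \eqref{Monotone}, optimal strategies from $x$ for $(k,g_{\eps_j},\Sigma)$ have final times at least $T$. Their limit points as $j\to\infty$ are optimal for $(k,g,\Sigma)$, and hence pass through $\gamma(t)$ at time $t$. So, for large $j$, all of them stop after time $t$ and are in $E$ at time $t$. For each such $j$, Lemma \ref{LemStability} gives $x\in A_t^{j,n}(E)$ for large $n$. Fatou's lemma now yields $\abs{A_t(E)}\le\liminf_j\liminf_n\abs{A_t^{j,n}(E)}$.
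\end{proof}

Until the end of Section \ref{SecControl}, the data are regular, and $T,z,\kappa,\theta$ are regarded as functions of $x\in\mathcal G$. As noted in the proof of Lemma \ref{LemGeneric},
\begin{equation}\label{Transversality}
u(T)=-\kappa\nabla_\Sigma g(z)\pm\theta\,\mathbf n(z),\qquad\theta^2=1-\kappa^2\abs{\nabla_\Sigma g(z)}^2.
\end{equation}

\subsection{Compression along optimal trajectories}

Fix $t>0$, and let $Y(x)$ be the position at time $t$ of the optimal strategy from $x$. On $\{x\in\mathcal G:T(x)>t\}$, the map $Y$ is smooth, and it is injective by Corollary \ref{CorUnique}.

\begin{proposition}\label{PropCompression}
Let $x\in\mathcal G\cap B$ and $r=T(x)-t>0$. Then $DY(x)$ is invertible and
\[
\frac1{\abs{\det DY(x)}}\le C\Bigl(1+\frac tr\Bigr)^{d-1}.
\]
If \eqref{S} holds, then
\[
\frac1{\abs{\det DY(x)}}\le C\Bigl(1+\frac t{\max\{r,\theta(x)^2\}}\Bigr).
\]
\end{proposition}

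\begin{proof}
Write $y=Y(x)$ and $\mathbf n=\mathbf n(z)$. For the first and the second statement, respectively, set
\[
Q(a)=\Bigl(1+\frac tr\Bigr)\abs a^2,\qquad Q(a)=\abs a^2+\frac{t\,(a\cdot\mathbf n)^2}{\max\{r,\theta^2\}}.
\]

\step{Step 1: an upper barrier.} We claim that, for small $a$,
\begin{equation}\label{Barrier}
\Phi(t,y+a)\le\Phi(t,y)+\xi(t)\cdot a+CQ(a)/t.
\end{equation}
In the first case, this is Lemma \ref{LemFree}\ref{FreeA} with $b=0$. Suppose that \eqref{S} holds. Given a small vector $b_0$ tangent to $\Sigma$ at $z$, choose $b=b_0+O(\abs{b_0}^2)$ with $z+b\in\Sigma$. The vector $\nabla g(z)-\xi(T)$ is bounded and normal to $\Sigma$, so $g(z+b)-g(z)-\xi(T)\cdot b\le C\abs{b_0}^2$. For small $a$ and $b_0$, Lemma \ref{LemFree}\ref{FreeA} then gives
\[
\Phi(t,y+a)-\Phi(t,y)-\xi(t)\cdot a\le C\Bigl(\abs a^2+\abs{b_0}^2+\frac{\abs{(b_0-a)^\perp}^2}r\Bigr).
\]
The two choices
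\[
b_0=a-(a\cdot\mathbf n)\mathbf n,\qquad b_0=a-\frac{a\cdot\mathbf n}{u(T)\cdot\mathbf n}\,u(T)
\]
bound the right-hand side by $C(\abs a^2+(a\cdot\mathbf n)^2/r)$ and by $C(\abs a^2+(a\cdot\mathbf n)^2/\theta^2)$. This proves \eqref{Barrier}.

\step{Step 2: variation of the direction along a level set.} If $(\delta\gamma,\delta u)$ is the derivative of a smooth family of extremals, then $u\cdot\delta u=0$, and \eqref{Extremal} and \eqref{Dual} give $(\xi\cdot\delta\gamma)'=0$. Hence
\begin{equation}\label{Conserved}
\xi(t)\cdot DY(x)v=\xi(0)\cdot v\qquad\text{for all }v\in\R^d.
\end{equation}
Let $v\perp u(0)$. By \eqref{Gradient}, there is a smooth curve $x_\eps$ in $\mathcal G$, with $x_0=x$ and initial velocity $v$, on which $\Phi(0,\cdot)$ is constant. Let $y_\eps$ and $u_\eps$ be the position and the control at time $t$ of the optimal strategy from $x_\eps$. We write $u=u_0$ and use dots for derivatives at $\eps=0$. By \eqref{Conserved}, $u_\eps\cdot\partial_\eps y_\eps=0$ for all $\eps$, so $u\cdot\dot y=0$ and $u\cdot\ddot y=-\dot u\cdot\dot y$.

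For $h\perp u$, put
\[
b_\eps=\eps\bigl(h-(h\cdot u_\eps)u_\eps\bigr)-C_4\frac{\eps^2\abs h^2}t\,u_\eps,\qquad a_\eps=y_\eps+b_\eps-y.
\]
If $C_4$ is large and $\eps$ is small, Lemma \ref{LemFixed} shows that $y_\eps+b_\eps$ can be reached at time $t$ from $x_\eps$. By \eqref{DPP}, $\Phi(t,y+a_\eps)\ge\Phi(0,x_\eps)=\Phi(t,y)$. Together with \eqref{Barrier}, this gives $t\,u\cdot a_\eps\le CQ(a_\eps)$. Since
\[
a_\eps=\eps(\dot y+h)+o(\eps),\qquad u\cdot a_\eps=-\eps^2\Bigl(\dot u\cdot\Bigl(h+\frac{\dot y}2\Bigr)+C_4\frac{\abs h^2}t\Bigr)+o(\eps^2),
\]
we obtain $-t\,\dot u\cdot(h+\dot y/2)\le C(Q(\dot y)+Q(h))$. Replacing $h$ by $h-\dot y/2$ gives $-t\,\dot u\cdot h\le C(Q(\dot y)+Q(h))$. Applying this to all multiples of $h$, we find
\begin{equation}\label{Bilinear}
t\abs{\dot u\cdot h}\le C\sqrt{Q(\dot y)Q(h)}\qquad\text{for all }h\perp u.
\end{equation}

\step{Step 3: the determinant.} By \eqref{Backward}, $\abs v\le C(\abs{\dot y}+t\abs{\dot u})$. If $\dot y=0$, then $\dot u=0$ by \eqref{Bilinear}, and so $v=0$. Thus $v\mapsto\dot y$ is an isomorphism from $u(0)^\perp$ onto $u^\perp$. Let $F$ be its inverse.

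Let $H\ge\Id$ be the symmetric operator on $u^\perp$ such that $Q(h)=\abs{Hh}^2$. By \eqref{Bilinear}, $t\dot u=HRH\dot y$ for a linear operator $R$ on $u^\perp$ with $\norm R\le C$. Therefore
\[
F^{\mathsf T}F\le C\bigl(\Id+(HRH)^{\mathsf T}(HRH)\bigr).
\]
By the Cauchy--Binet formula, the determinant of the operator in parentheses is $1$ plus the sum of the squares of all minors of $HRH$. In an orthonormal eigenbasis of $H$, each minor is bounded by $C(\det H)^2$. Hence $\abs{\det F}\le C(\det H)^2$. Finally, \eqref{Conserved} gives $\abs{\det DY(x)}^{-1}=\abs{\det F}\,\abs{\xi(t)}/\abs{\xi(0)}$. The number $(\det H)^2$ equals $(1+t/r)^{d-1}$ in the first case, and is at most $1+t/\max\{r,\theta^2\}$ in the second.
\end{proof}

\subsection{Distribution of the exit times}

The next estimate uses neither \eqref{L} nor \eqref{S}.

\begin{proposition}\label{PropExit}
Let $t>0$, $0<r\le1$, $0<\theta_0\le1/2$, and $S_r=\{x\in\mathcal G\cap B:t<T(x)\le t+r\}$. Then
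\[
\abs{S_r\cap\{\theta\le\theta_0\}}\le C(r+\theta_0),\qquad\abs{S_r\cap\{\theta\ge\theta_0\}}\le C\frac r{\theta_0}.
\]
\end{proposition}

\begin{proof}
If $t\le r$, then $S_r$ lies within distance $2k_{\max}r$ of $\Sigma$, and $\abs{S_r}\le Cr$. So assume $r<t$, which gives $t<T<2t$ on $S_r$. It suffices to consider the points of $S_r$ whose exit lies in one graph $\{(z',f(z')):z'\in U\}$, where $U\subset\R^{d-1}$ is an open ball and $\abs{\nabla f}+\abs{D^2f}\le C$. Let $Z\subset U$ be the set of the corresponding $z'$, and let $G(z')=g(z',f(z'))$. Then $\nabla_\Sigma g=\mathsf A\nabla G$ for a matrix $\mathsf A(z')$ which is bounded together with its derivative. By \eqref{Transversality}, $\abs{\nabla G}\le C$ on $Z$.

\step{Step 1: a parameter for the exit data.} By Lemma \ref{LemFree}\ref{FreeB}, there is a constant $K$ such that
\[
G(\tilde z')\ge G(z')+\nabla G(z')\cdot(\tilde z'-z')-\frac K{2t}\abs{\tilde z'-z'}^2\qquad\text{for }z'\in Z,\ \tilde z'\in U.
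\]
Set $w(z')=(K+1)z'+t\nabla G(z')$. Then $Dw\ge\Id$ on $Z$, and $(w(z_1')-w(z_2'))\cdot(z_1'-z_2')\ge\abs{z_1'-z_2'}^2$ for $z_1',z_2'\in Z$. It follows that
\begin{equation}\label{Minty}
\abs{z_1'-z_2'}+t\abs{\nabla G(z_1')-\nabla G(z_2')}\le C\abs{w(z_1')-w(z_2')}.
\end{equation}
Since $w$ is injective and bounded on $Z$, the area formula gives
\begin{equation}\label{ABP}
\int_Z\det Dw\diff z'\le C.
\end{equation}

\step{Step 2: nearly tangential exits.} If $\theta\le\theta_0$, then \eqref{Transversality} shows that $\abs{\nabla_\Sigma g(z)}\ge c$ and that $u(T)$ is within $2\theta_0$ of $-\nabla_\Sigma g(z)/\abs{\nabla_\Sigma g(z)}$. For two such points $x_1,x_2\in S_r$, \eqref{Backward} and \eqref{Minty} yield
\[
\abs{x_1-x_2}\le C\bigl(r+\theta_0+\abs{w(z_1')-w(z_2')}\bigr).
\]
Cover $w(Z)$ by at most $C(r+\theta_0)^{1-d}$ cubes of side $r+\theta_0$. The initial points corresponding to one cube form a set of measure at most $C(r+\theta_0)^d$. This proves the first inequality.

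\step{Step 3: transversal exits.} We treat each sign in \eqref{Transversality} separately and use the coordinates $(\varphi,z')$, where $\varphi=\Phi(0,x)$. They determine $T=\varphi-G(z')$, then $u(T)$ by \eqref{Transversality}, and then the initial point $x=X(\varphi,z')$. Both $X$ and $x\mapsto(\varphi,z')$ are smooth near the points under consideration, so they are local inverses of each other. By \eqref{Gradient}, $\abs{\det DX}=J/\abs{\xi(0)}$, where $J$ is the $(d-1)$-dimensional Jacobian of $X(\varphi,\cdot)$.

At a point coming from $S_r$, consider the symmetric matrix
\[
W=D^2G-\frac{\partial_tk(T,z)}\kappa\,\nabla G\otimes\nabla G.
\]
Expand Lemma \ref{LemFree}\ref{FreeC} to second order along the graph. Since $I'(0)=1$ and $I''(0)=\partial_tk(T,z)/\kappa$, we get $-W+\xi_d(T)D^2f\le(C/t)\Id$. Hence $P:=tW+K'\Id\ge\Id$ for a suitable constant $K'$. On the other hand, \eqref{A3} gives $W\le D^2G+C\,\Id$. Since $Dw\ge\Id$, we obtain $P\le C\,Dw$, and so
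\begin{equation}\label{DetP}
\det P\le C\det Dw.
\end{equation}

Let dots denote derivatives with respect to $z'$ in a direction $e$, with $\varphi$ fixed. Then $\dot T=-\nabla G\cdot e$, and the derivative of $\kappa\nabla G$ is $\kappa We+O(\abs e)$. Also, $\abs e+t\abs{We}\le C\abs{Pe}$. Differentiating \eqref{Transversality} and using \eqref{Backward}, we find
\[
t\abs{\dot\theta}\le\frac C\theta\abs{Pe},\qquad\abs{\dot X}\le C\bigl(\abs{Pe}+t\abs{\dot\theta}\bigr).
\]
Thus $t\dot\theta=\nu\cdot Pe$ for a vector $\nu$ with $\abs\nu\le C/\theta$, and $\abs{\dot X}^2\le C(\abs{Pe}^2+(\nu\cdot Pe)^2)$. Taking determinants of these quadratic forms and using \eqref{DetP},
\[
J\le C\sqrt{1+\abs\nu^2}\,\det P\le\frac C\theta\det Dw.
\]
For each $z'\in Z$, the variable $\varphi$ lies in an interval of length $r$. The second inequality now follows from the area formula and \eqref{ABP}.
\end{proof}

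\begin{proof}[Proof of Theorem \ref{ThmControl}]
We may assume that $t>0$, that $0<\abs E\le1$, and, by Lemma \ref{LemReduction}, that the data are regular. Under \eqref{L}, we have $\theta^2\ge1-\lambda^2k_{\max}^2$ by \eqref{Transversality}. If \eqref{S} holds as well, Proposition \ref{PropCompression} and the injectivity of $Y$ give
\begin{equation}\label{Subcritical}
\abs{A_t(E)}\le\frac C{1-\lambda^2k_{\max}^2}\,\abs E,
\end{equation}
where $C$ does not depend on $1-\lambda k_{\max}$.

In the other cases, Proposition \ref{PropExit} gives $\abs{S_r}\le Cr^\alpha$. Here $\alpha=1$ under \eqref{L}, by the lower bound on $\theta$, and $\alpha=1/2$ in general, by the choice $\theta_0=\sqrt r/2$. Where $T>t+r$, Proposition \ref{PropCompression} gives $\abs{\det DY}\ge cr^m$, with $m=1$ under \eqref{S} and $m=d-1$ in general. Hence
\[
\abs{A_t(E)}\le C\bigl(r^\alpha+r^{-m}\abs E\bigr)\qquad\text{for }0<r\le1.
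\]
Taking $r=\abs E^{1/(m+\alpha)}$, we obtain \eqref{MainEstimate} with $N=1+m/\alpha$.
\end{proof}

\section{The mean field game}

We now let the crowd determine the speed. We first transfer Theorem \ref{ThmControl} to equilibria and then construct the games which show that its exponents are optimal.

\subsection{Equilibria and their summability}\label{SecEquilibria}

Besides \eqref{A4}, we assume that
\begin{equation}\tag{A5}\label{A5}
\begin{gathered}
V\in C^{1,1}(\R^+,(0,+\infty))\text{ is non-increasing,}\\
\chi,\psi:\R^d\to\R^+\text{ are bounded, and $\chi$, $\nabla\chi$, $\psi$ are Lipschitz.}
\end{gathered}
\end{equation}
We set $k_{\max}=V(0)$ and $k_{\min}=V(\sup\chi\,\sup\psi)$. Let $\Gamma$ be the compact metric space of pairs $(\gamma,T)$ such that $T\in[0,T_{\max}]$ and $\gamma:\R^+\to\R^d$ is $k_{\max}$-Lipschitz, starts in $\Omega$, and is constant after $T$. For a probability measure $\eta$ on $\Gamma$, the agents who have not yet stopped at time $t$ have the distribution
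\[
\rho_t^\eta(E)=\eta\bigl(\{(\gamma,T):T>t,\ \gamma(t)\in E\}\bigr).
\]
Let $k_\eta$ be given by \eqref{IntroK} with $\rho_t=\rho_t^\eta$, and let $\Opt(\eta)\subset\Gamma$ be the set of optimal strategies from points of $\Omega$ for this speed.

\begin{definition}
Let $\rho_0$ be a probability measure on $\Omega$. An \emph{equilibrium} for $\rho_0$ is a probability measure $\eta$ on $\Gamma$ which is concentrated on $\Opt(\eta)$ and under which $\gamma(0)$ has law $\rho_0$.
\end{definition}

Under \eqref{L}, weights $\psi$ vanishing on $\Sigma$ give the games with cut-off of \cite[Section 4.1]{DM}. The weight $\psi\equiv1$ gives the game of \cite[Section 4.3]{DM}, in which exactly the agents in the interior of $\Omega$ are counted.

\begin{theorem}\label{ThmMFG}
Assume \eqref{A4} and \eqref{A5}, and let $N$ be given by \eqref{Table}. Every probability measure $\rho_0$ on $\Omega$ admits an equilibrium. There is $C$, depending only on $\Omega,g,V,\chi,\psi$, such that, if $\rho_0\in L^p$ with $1<p\le\infty$, then every equilibrium $\eta$ satisfies
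\begin{equation}\label{WeakType}
\rho_t^\eta(E)\le C\norm{\rho_0}_{L^p}\abs E^{1/(Np')}
\end{equation}
for all $t\ge0$ and all Borel sets $E$. For $N>1$, this is a bound on $\rho^\eta_t$ in weak $L^{q_N(p)}$. For $N=1$, one has $\norm{\rho_t^\eta}_{L^p}\le C\norm{\rho_0}_{L^p}$.
\end{theorem}

\begin{proof}
The speeds $k_\eta$ satisfy \eqref{A1} and \eqref{A2} with constants independent of $\eta$. The contribution of a pair $(\gamma,T)$ to the integral in \eqref{IntroK} is $\chi(x-\gamma(t))\psi(\gamma(t))\mathbf 1_{\{t<T\}}$. It is uniformly Lipschitz in $t$, except for one downward jump. Since $V$ is non-increasing and Lipschitz on bounded sets, \eqref{A3} holds with a uniform $\ell$.

Existence follows from the fixed point scheme of \cite{MS,DM}. By Lemma \ref{LemStability}, $\Opt(\eta)$ is compact and $(\gamma,T)\mapsto\gamma(0)$ maps it onto $\Omega$. So the set $\mathcal R(\eta)$ of probability measures on $\Opt(\eta)$ with initial law $\rho_0$ is nonempty and convex. Suppose that $\eta_n\rightharpoonup\eta$, $\tilde\eta_n\in\mathcal R(\eta_n)$, and $\tilde\eta_n\rightharpoonup\tilde\eta$. Then $k_{\eta_n}(t,\cdot)\to k_\eta(t,\cdot)$ whenever $\eta(\{T=t\})=0$, which holds for all but countably many $t$. Each point of $\spt\tilde\eta$ is a limit of points of $\spt\tilde\eta_n$, so Lemma \ref{LemStability} gives $\tilde\eta\in\mathcal R(\eta)$. Thus $\mathcal R$ has a closed graph, and it has a fixed point by the Kakutani--Fan--Glicksberg theorem \cite{Gli}.

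Let $\eta$ be an equilibrium, and define $A_t$ using $k_\eta$. If $E$ is open, then $A_t(E)$ is $\sigma$-compact and
\[
\rho_t^\eta(E)\le\rho_0(A_t(E))\le\norm{\rho_0}_{L^p}\abs{A_t(E)}^{1/p'}.
\]
Theorem \ref{ThmControl} and outer regularity give \eqref{WeakType}. If $N=1$, take a nonnegative $f\in C_c(\R^d)$. For $x\in B$, let $f^*(x)$ be the supremum of $f(\gamma(t))\mathbf 1_{\{t<T\}}$ over optimal strategies from $x$. Since $\{f^*>s\}=A_t(\{f>s\})$ for $s>0$, we have $\norm{f^*}_{L^{p'}}\le C\norm f_{L^{p'}}$. Hence $\int f\diff\rho_t^\eta\le\int f^*\diff\rho_0\le C\norm{\rho_0}_{L^p}\norm f_{L^{p'}}$, and we conclude by duality.
\end{proof}

\subsection{Optimality of the exponents}\label{SecSharp}

We call a Lipschitz function $\psi:\R^d\to[0,1]$ a \emph{cut-off} if it equals $1$ at the points of $\Omega$ at distance at least $1$ from $\Sigma$. This includes $\psi\equiv1$. Below, $\lambda$ denotes the Lipschitz constant of $g$.

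\begin{theorem}\label{ThmSharp}
Let $d\ge2$, $1<p\le\infty$, and $0<\eps<1/2$, and let $\omega$ be a modulus with $\omega(s)/s\to\infty$ as $s\to0$. Consider one of the following cases:
\begin{enumerate}
\item\label{CaseA} $N=3$, $g$ is of class $C^\infty$ and satisfies \eqref{S}, and $\lambda k_{\max}\le1+\eps$;
\item\label{CaseB} $N=d$, $g\in C^{1,\omega}$, and $\lambda k_{\max}\le2\eps$, so that \eqref{L} holds;
\item\label{CaseC} $N=2d-1$, $g\in C^{1,\omega}$, and $\lambda k_{\max}\le(1+\eps)^2$.
\end{enumerate}
There exist such a function $g$, a smooth convex domain $\Omega$, smooth $V$ and $\chi$ as in \eqref{A5}, a probability density $\rho_0\in L^p(\Omega)$, and a time $t_*>0$ with the following property. For every cut-off $\psi$, the game has a unique equilibrium $\eta$, and
\[
\rho_{t_*}^\eta\notin L^{\bar q}(\Omega)\qquad\text{for every }\bar q>q_N(p).
\]
In case \ref{CaseA} with $p=\infty$, one can have $\rho_0\in C^\infty(\Omega)$ and $\rho_{t_*}^\eta\notin L^{3/2}(\Omega)$. In all cases, almost every agent moves along a segment in $\Omega$ and stops at the first visit to $\partial\Omega$.
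\end{theorem}

By the last sentence, these measures remain equilibria if agents are confined to $\Omega$, or have to stop at their first visit to $\partial\Omega$ as in \cite{DM}.

The construction uses a speed for which the travel time is a quadratic function of the distance. Put $v_0=1+\eps$, and fix a smooth convex function $\Theta:\R^+\to\R^+$ with
\[
\Theta(0)=0,\qquad\Theta'=1/v_0\text{ near }0,\qquad\Theta'(s)=s\text{ for }s\ge1.
\]
The function $\zeta=(\Theta^{-1})'$ is smooth, positive, non-increasing, and equal to $v_0$ near $0$. An agent with speed $\zeta(t)$ needs the time $\Theta(s)$ to cover the distance $s$. We set $t_*=\Theta(1)$, and note that $\Theta(2)<3$ and $v_0<2$. The next lemma uses one half of the population to impose the speed $\zeta$ on the other half.

\begin{lemma}\label{LemRealization}
Let $\Pi=[0,1]^{d-1}\times[0,2]$. Let $g$ be continuous, with $\osc_{\R^d}g\le7$, and constant on $\{x:x_1,\dots,x_{d-1}\ge3\}$. There exist a smooth convex domain $\Omega$ with $\Pi\subset\Omega\subset\{x_d\ge0\}$, smooth $V$ and $\chi$ as in \eqref{A5} with $V(0)=v_0$, and a smooth density $\rho^\sharp$ of mass $1/2$, compactly supported in the interior of $\Omega\setminus\Pi$, such that the following holds. For every cut-off $\psi$, every density $\rho^\flat$ of mass $1/2$ on $\Pi$, and every equilibrium for $\rho^\sharp+\rho^\flat$:
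\begin{enumerate}
\item from a point of $\spt\rho^\sharp$, the only optimal strategy is to go straight to the nearest point of $\Sigma$ at speed $v_0$;
\item from $x\in\Pi$, the optimal strategies are the segments, traveled at speed $\zeta(t)$, to the minimizers of
\begin{equation}\label{Static}
z\mapsto\Theta(\abs{x-z})+g(z)\qquad\text{on }\{z_d=0\}.
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
Choose $R_0$ such that $B(0,R_0)$ contains all points within distance $20$ of $\Pi$, and let $R_1=R_0+21$. Define
\[
V(s)=\zeta\bigl((s-R_1-1)_+/v_0\bigr),
\]
which is smooth because $\zeta$ is constant near $0$. For a large number $R$, let $\Omega$ be smooth and convex, with
\[
[-2R,2R]^{d-1}\times[0,R]\subset\Omega\subset\R^{d-1}\times[0,R].
\]
Put $a_-=(R,\dots,R,30)$ and $a_+=(R,\dots,R,R-30)$. Let $\rho^\sharp$ consist of two smooth bumps of mass $1/4$, supported in $B(a_\pm,1)$ and radial about $a_\pm$. Let $\chi$ be smooth and supported in the two balls $B(-a_\pm,R_1+1)$, with $0\le\chi\le4R_1+4$ and
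\[
\chi(w-a_\pm)=2R_1+2\mp2w_d\qquad\text{for }\abs w\le R_1.
\]

Consider an equilibrium, with speed $k$. Then $V(4R_1+4)\le k\le v_0$. Every point of $\Pi\cup\spt\rho^\sharp$ is within distance $31$ of $\Sigma$, so its optimal final times are at most $31/V(4R_1+4)+7$. Hence each of the three groups of agents stays within a distance $R_2$ of $0$, $a_-$, or $a_+$, respectively, where $R_2\ge R_1$ does not depend on $R$.

If $x$ and $y$ are both in the union of these three balls, and $x$ is in one of the last two, then $(x-y)_1\ge-2R_2$. The same is true if both are in the first ball. On the other hand, $w_1\le-R+R_1+1$ for $w\in\spt\chi$. Thus, for $R$ large, $k=v_0$ on $B(a_\pm,R_2)$ at all times, and the agents starting from $\Pi$ do not influence each other. Since $g$ is constant on $B(a_\pm,R_2)$, the first statement follows.

Up to time $10$, the two bumps are therefore translated with velocities $\pm v_0e_d$, and they stay in the region where $\psi=1$. For $t\le10$ and $\abs x\le R_0$, the integral in \eqref{IntroK} equals
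\[
\frac14\bigl(2R_1+2+2(x_d+v_0t)\bigr)+\frac14\bigl(2R_1+2-2(x_d-v_0t)\bigr)=R_1+1+v_0t.
\]
Hence $k(t,x)=\zeta(t)$ there. Admissible curves from $\Pi$ stay in $B(0,R_0)$ up to time $10$, and in this ball $\Sigma$ coincides with $\{z_d=0\}$. Comparison with the vertical segment shows that optimal strategies from $\Pi$, as well as minimizers of \eqref{Static}, have travel times at most $\Theta(2)+7<10$. This proves the second statement.
\end{proof}

\begin{proof}[Proof of Theorem \ref{ThmSharp}]
We treat the three cases together.

\step{Step 1: the exit cost.} Let $b:\R\to\R$ be smooth, with $0\le b'\le1$, $b(s)=s$ on $[-2,2]$, and $b'=0$ outside $[-3,3]$.

For $j\ge1$, let $I_j=[2^{-j},2^{1-j}]$ and $r_j=2^{-j^2}$. Divide $I_j$ into cells of equal length $\delta_j$, so small that
\begin{equation}\label{Cells}
\delta_j\le\eps/d,\qquad d\,\delta_j^2\le r_j,\qquad\omega(s)\ge2^js/r_j\quad\text{for }0\le s\le\delta_j.
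\end{equation}
Define a continuous function $H_j$, vanishing outside $I_j$, as follows. On each cell, it increases linearly from $0$ to $\delta_j/4$ on an initial interval of length $r_j\delta_j$, which we call a \emph{well}. It then decreases linearly to $0$ on the rest of the cell. We have $H_j'\ge-1/2$ and
\[
\abs{H_j(s_1)-H_j(s_2)}\le\min\{\delta_j,\abs{s_1-s_2}\}/r_j\le2^{-j}\omega(\abs{s_1-s_2}).
\]
Let $h$ be a primitive of $\sum_jH_j$. Then $h\in C^{1,\omega}$, $0\le h'\le\eps/d$, and $s\mapsto s+h'(s)$ is an increasing bijection of $\R$ which preserves every cell. It maps the wells of $I_j$ onto a set $D_j\subset I_j$ with $\abs{D_j}\ge2^{-j}/4$.

We define
\[
g(z)=\beta\,b(z_1)+\sum_{i\in\mathcal J}h(z_i),
\]
where $\beta$, $\mathcal J$, and an auxiliary exponent $\alpha$ are given by
\[
\begin{array}{c|c|c|c}
\text{case}&\beta&\mathcal J&\alpha\\ \hline
\text{\ref{CaseA}}&1&\emptyset&1/2\\
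\text{\ref{CaseB}}&0&\{1,\dots,d-1\}&1\\
\text{\ref{CaseC}}&1&\{2,\dots,d-1\}&1/2
\end{array}
\]
In each case,
\begin{equation}\label{Count}
2-\alpha+\#\mathcal J=\alpha N.
\end{equation}
The function $g$ has the stated regularity and slope, with $k_{\max}=v_0$, and it satisfies the assumptions of Lemma \ref{LemRealization}. We take $\Omega$, $V$, $\chi$, and $\rho^\sharp$ from that lemma. The density $\rho^\flat$ will be concentrated on $\Pi_\beta=[0,1]^{d-1}\times(1-\beta,2-\beta]$.

\step{Step 2: the equilibrium.} Let $x\in\Pi_\beta$. If $\beta=0$, then $\abs{x-z}>1$ on all of $\{z_d=0\}$.

If $\beta=1$, we first minimize \eqref{Static} in $z_1$, with the other coordinates fixed. Values $z_1>2$ are worse than $z_1=2$, and $b(z_1)\ge z_1$ for $z_1\le2$. The function $z_1\mapsto\Theta(\abs{x-z})+z_1$ is convex. Near $z_1=x_1-1$ we have $\abs{x-z}>1$, so this function equals $(x_1-z_1)^2/2+z_1$ up to a constant. Its only minimizer is thus $z_1=x_1-1$, and $b(z_1)=z_1$ at that point.

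In both cases, what remains is to minimize $\abs{x-z}^2/2+g(z)$ in the other coordinates. This problem is separable and strictly convex. So the exit point is unique, and it is given by
\[
z_1=x_1-1\ \text{ if }\beta=1,\qquad z_i+h'(z_i)=x_i\ \text{ for }i\in\mathcal J,\qquad z_i=x_i\ \text{ for the other }i<d.
\]
By Theorem \ref{ThmMFG} and Lemma \ref{LemRealization}, there is exactly one equilibrium, and its trajectories are segments which meet $\Sigma$ only at their endpoints. The length $\Lambda=\abs{x-z}$ satisfies
\[
\Lambda^2=\beta+x_d^2+\sum_{i\in\mathcal J}h'(z_i)^2>1.
\]
At time $t_*$, the agent has covered the distance $1$, has not yet stopped, and is at the point
\begin{equation}\label{Position}
Y(x)=z+\Bigl(1-\frac1\Lambda\Bigr)(x-z).
\end{equation}

\step{Step 3: smooth initial density.} In case \ref{CaseA}, we have $\Lambda=(1+x_d^2)^{1/2}$ and
\[
Y(x)=\Bigl(x_1-\frac1\Lambda,\,x_2,\dots,x_{d-1},\,x_d-\frac{x_d}\Lambda\Bigr),\qquad0<\det DY=1-\frac1{\Lambda^3}\le\frac32x_d^2.
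\]
This map is injective on $\Pi_1$. Choose $\rho^\flat\in C^\infty(\Omega)$ of mass $1/2$, supported in $[0,1]^d$ and positive at some point of $\{x_d=0\}$. Then
\[
\int(\rho_{t_*}^\eta)^{3/2}\diff y\ge\int\frac{\rho^\flat(x)^{3/2}}{(\det DY(x))^{1/2}}\diff x\ge\sqrt{\frac23}\int\frac{\rho^\flat(x)^{3/2}}{x_d}\diff x=+\infty.
\]

\step{Step 4: all cases and all $p$.} Here $c$ and $C$ denote positive constants independent of $j$. Let
\[
F_j=\bigl\{x\in\Pi_\beta:\ x_i\in D_j\text{ for }i\in\mathcal J,\quad r_j\le x_d^2+\beta-1\le2r_j\bigr\}.
\]
Then $\abs{F_j}\ge c\,2^{-jd}r_j^\alpha$. On $F_j$, \eqref{Cells} gives $\Lambda^2\le1+3r_j$, and so $0<1-1/\Lambda\le2r_j$. By \eqref{Position}, we have $0<Y_d\le2r_jx_d\le Cr_j^{2-\alpha}$. For $i\in\mathcal J$, the coordinate $z_i$ is in a well of $I_j$, so $Y_i=z_i+(1-1/\Lambda)h'(z_i)$ lies in the initial interval of length $2r_j\delta_j$ of a cell. These intervals have total length at most $2r_j$. The remaining coordinates of $Y$ lie in $[-1,1]$. By \eqref{Count}, the compact set $E_j=Y(F_j)$ satisfies
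\[
\abs{E_j}\le Cr_j^{\alpha N}.
\]

Let $\rho^\flat$ be the multiple of $\sum_j2^{-j}\abs{F_j}^{-1/p}\mathbf 1_{F_j}$ which has mass $1/2$. It belongs to $L^p$, and
\[
\rho_{t_*}^\eta(E_j)\ge\rho^\flat(F_j)\ge c\,2^{-j(d+1)}r_j^{\alpha/p'}.
\]
If $\rho_{t_*}^\eta\in L^{\bar q}$, then H\"older's inequality bounds the left-hand side by $Cr_j^{\alpha N/\bar q'}$. Since $r_j=2^{-j^2}$, letting $j\to\infty$ gives $\bar q'\ge Np'$, that is, $\bar q\le q_N(p)$.
\end{proof}

We end with the transition between the first two lines of \eqref{Table}.

\begin{remark}
For the control problem, the exponent $N=3$ is already optimal when $\lambda k_{\max}=1$, and the blow-up rate of the constant in \eqref{Subcritical} is optimal too. To see this, keep the domain above, take $\Theta'(s)=\max\{1,s\}$, and let $k(t,x)=\zeta(\min\{t,10\})$. This speed is Lipschitz, with $k_{\max}=1$. Let $g(z)=\lambda b(z_1)$, with $0<\lambda\le1$. The argument of Step 2 applies to every $x\in\Pi$ such that $\Lambda=(\lambda^2+x_d^2)^{1/2}>1$, and it gives
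\[
z_1=x_1-\lambda,\qquad Y_d(x)=x_d\Bigl(1-\frac1\Lambda\Bigr),\qquad\det DY=1-\frac{\lambda^2}{\Lambda^3}.
\]
For $\lambda<1$, the determinant tends to $1-\lambda^2$ as $\Lambda\downarrow1$. For $\lambda=1$, the layer $\{x\in\Pi:0<x_d<s\}$ has measure $s$ for $s\le2$, and its image has measure at most $s^3/2$.
\end{remark}

\begin{thebibliography}{99}

\bibitem{CFM} L.~A. Caffarelli, M. Feldman, and R.~J. McCann. Constructing optimal maps for Monge's transport problem as a limit of strictly convex costs. \emph{J. Amer. Math. Soc.}, 15:1--26, 2002.

\bibitem{CF} P. Cannarsa and H. Frankowska. Interior sphere property of attainable sets and time optimal control problems. \emph{ESAIM Control Optim. Calc. Var.}, 12:350--370, 2006.

\bibitem{CS} P. Cannarsa and C. Sinestrari. \emph{Semiconcave functions, Hamilton--Jacobi equations, and optimal control}. Birkh\"auser, 2004.

\bibitem{Clarke} F.~H. Clarke. \emph{Optimization and nonsmooth analysis}. Wiley, 1983.

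\bibitem{Dw1} S. Dweik. Optimal transportation with boundary costs and summability estimates on the transport density. \emph{J. Convex Anal.}, 25:135--160, 2018.

\bibitem{Dw2} S. Dweik. Summability of the transport density in the import-export transport problem with Riemannian cost. \emph{Discrete Contin. Dyn. Syst.}, 2023.

\bibitem{DM} S. Dweik and G. Mazanti. Sharp semi-concavity in a non-autonomous control problem and $L^p$ estimates in an optimal-exit MFG. \emph{NoDEA Nonlinear Differential Equations Appl.}, 27, 2020. arXiv:1812.08714.

\bibitem{DS} S. Dweik and F. Santambrogio. Summability estimates on transport densities with Dirichlet regions on the boundary via symmetrization techniques. \emph{ESAIM Control Optim. Calc. Var.}, 24:1167--1180, 2018.

\bibitem{Gli} I.~L. Glicksberg. A further generalization of the Kakutani fixed point theorem, with application to Nash equilibrium points. \emph{Proc. Amer. Math. Soc.}, 3:170--174, 1952.

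\bibitem{HMC} M. Huang, R.~P. Malham\'e, and P.~E. Caines. Large population stochastic dynamic games: closed-loop McKean--Vlasov systems and the Nash certainty equivalence principle. \emph{Commun. Inf. Syst.}, 6:221--251, 2006.

\bibitem{LL} J.-M. Lasry and P.-L. Lions. Mean field games. \emph{Jpn. J. Math.}, 2:229--260, 2007.

\bibitem{Maz} G. Mazanti. A note on existence and asymptotic behavior of Lagrangian equilibria for first-order optimal-exit mean field games. arXiv:2410.06073, 2024.

\bibitem{MS} G. Mazanti and F. Santambrogio. Minimal-time mean field games. \emph{Math. Models Methods Appl. Sci.}, 29:1413--1464, 2019.

\bibitem{Minty} G.~J. Minty. Monotone (nonlinear) operators in Hilbert space. \emph{Duke Math. J.}, 29:341--346, 1962.

\bibitem{SM1} S. Sadeghi Arjmand and G. Mazanti. Multi-population minimal-time mean field games. arXiv:2103.12668, 2021.

\bibitem{SM2} S. Sadeghi Arjmand and G. Mazanti. Nonsmooth mean field games with state constraints. arXiv:2110.15713, 2021.

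\bibitem{San} F. Santambrogio. Absolute continuity and summability of transport densities: simpler proofs and new estimates. \emph{Calc. Var. Partial Differential Equations}, 36:343--354, 2009.

\end{thebibliography}

\end{document}
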